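\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fp}{{\mathfrak{p}}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

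\title{Bartlett Identities of Every Order\\ for the Panel Profile Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Profiling out a fixed effect biases the score and information identities by terms that stay bounded as the number of periods $T$ grows. We prove that the same holds for every Bartlett identity, although the $k$-th indicator has standard deviation of order $T^{k/2}$. The reason is that a ratio of profile likelihoods is a change of measure up to a factor with bounded mean, which we compute. As a result, the $k$-th Bartlett identity test, evaluated at the biased fixed-effects estimator, has a central $\chi^2$ limit if $n/T^k\to0$, and this threshold is sharp. The panel information matrix test is the case $k=2$. Letting $k$ grow gives a test of asymptotically correct size whenever $\log n=o(T)$, with no bias correction, bootstrap or sample splitting. For a scalar coefficient and even $k$, the test attains the minimax separation rate against coefficient heterogeneity measured in $k$-th mean, and it attains the exact minimax constant when $k\to\infty$. The results cover static and dynamic models with bounded analytic log-densities, including logit and probit with bounded covariates.
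\end{abstract}

\section{Introduction}

A genuine likelihood satisfies an infinite sequence of Bartlett identities. The first says that the score has mean zero, and the second is the information equality tested by White (1982). In a panel with $n$ individuals and $T$ periods, profiling out the fixed effects destroys both. The failure of the first identity is the incidental parameter problem of Neyman and Scott (1948), and it confines uncorrected inference on the common parameter to $n/T\to0$ (Sartori, 2003; Hahn and Newey, 2004). Schumann (2026) found that the second identity is more robust: his panel information matrix (PIM) test has bias of order $\sqrt n/T$ and is valid if $n/T^2\to0$. He conjectured that the same rate argument makes tests of the higher identities robust when $n$ and $T$ are proportional, and left their analysis open.

This paper treats all orders at once and finds far more robustness than that argument suggests. The $k$-th Bartlett indicator of an individual's profile likelihood is a polynomial in log-likelihood derivatives, and its terms have means as large as $T^{\lfloor k/2\rfloor}$. We show that every positive power of $T$ cancels. The mean of the indicator is $O(1)$ for each $k$, with an explicit limit and a bound that is uniform in $k$. The standardized bias of the $k$-th test is therefore of order $\sqrt n/T^{k/2}$. The conditions $n/T\to0$ and $n/T^2\to0$ are the first two members of the sequence $n/T^k\to0$.

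Two further results follow. First, the order may grow with the sample, and this yields a valid specification test for every sequence with $\log n=o(T)$. The test uses only the ordinary profile likelihood and its maximizer, even when the bias of that maximizer exceeds its standard error by a factor that grows faster than any power of $T$. Second, the tests have optimal power in a precise sense. For a scalar coefficient, the test of even order $k$ is minimax against heterogeneity measured in $k$-th mean. It attains the optimal rate for fixed $k$ and the optimal constant as $k\to\infty$.

Tests of higher Bartlett identities were proposed for cross-sections by Chesher, Dhaene, Gouri\'eroux and Scaillet (1999), who extended the heterogeneity interpretation of Chesher (1984). Boundedness of the profile bias for $k=1,2$ is classical (McCullagh and Tibshirani, 1990; DiCiccio, Martin, Stern and Young, 1996; Schumann, Severini and Tripathi, 2023). We know of no corresponding result for higher orders. The usual way to accommodate large $n$ is to remove bias, by jackknifing (Dhaene and Jochmans, 2015), orthogonalization (Bonhomme, Jochmans and Weidner, 2024) or operator inversion (Beyhum, Dhaene, Pakel and Weidner, 2026). Here no bias is removed. Bei, Chesher and Rosen (2026) give fixed-$T$ specification tests for binary models that admit a consistent estimator, which probit does not. The local power of quadratic homogeneity tests in linear panels is studied by Pesaran and Yamagata (2008) and Raiola and Salish (2025).

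Several of our tools come from elsewhere. The change of measure uses the zero-score-expectation parameter of Severini (2007), and the limiting factor has the form of the adjustments of Barndorff-Nielsen (1983) and Severini (1998). We use Dobrushin's (1956) contraction argument and a complex version of Laplace's method in a Banach space (cf.\ Bolthausen, 1986). Deducing expansions from the absence of complex zeros is an idea from statistical mechanics (Dobrushin and Shlosman, 1987). The power analysis follows work on $L_k$ norms in Gaussian models, which uses Hermite polynomials and sparse priors (Lepski, Nemirovski and Spokoiny, 1999; Ingster and Suslina, 2003).

Section~\ref{sec:profile} gives the identities, Section~\ref{sec:tests} the null distributions, and Section~\ref{sec:power} the power results. Section~\ref{sec:conclusion} discusses their scope. Appendices~\ref{app:ass}--\ref{app:proofs} contain the assumptions and proofs, and Appendix~\ref{app:examples} works out two examples.

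\section{The profile likelihood in panel data models with fixed effects}\label{sec:profile}

We condition throughout on the covariates, the initial observations and the fixed effects. The outcome $Y_{it}$ has transition density $f_{it}(y\mid Y_{i,t-1},\dots,Y_{i,t-L};\tau)$, where $\tau=(\theta,\alpha)\in\Theta\times\calJ\subset\R^p\times\R$ and the covariates are absorbed in the subscript. Individual $i$ is generated at $\tau_i=(\theta_i,\alpha_i)$. The fitted model imposes
\[
H_0:\quad \theta_1=\dots=\theta_n=\theta_0 .
\]
Let $\ell_i(\tau)=T^{-1}\sum_t\log f_{it}$ and $\lambda_i(\tau)=\E\,\ell_i(\tau)$. Greek subscripts denote partial derivatives, and $\E_\tau$ denotes expectation when the individual is generated at $\tau$. The profile log-likelihood, the fixed-effects estimator and the efficient information are
\[
\ell_i^\fp(\theta)=\max_{\alpha\in\calJ}\ell_i(\theta,\alpha),\qquad
\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{i=1}^n\ell_i^\fp(\theta),\qquad
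I_i=-\Bigl(\lambda_{i\theta\theta}-\frac{\lambda_{i\theta\alpha}\lambda_{i\alpha\theta}}{\lambda_{i\alpha\alpha}}\Bigr)(\tau_i).
\]
Appendix~\ref{app:ass} states the three assumptions: independent individuals, bounded analytic log-densities, and identification. The letters $c,C$ denote positive constants that depend only on the constants and sets in those assumptions. They never depend on $i$, $n$, $T$ or $k$.

\subsection{Bartlett indicators}
Fix a unit vector $v\in\R^p$ and write $\partial_v$ for the derivative in direction $v$. Define
\[
R_i(\theta,\delta)=\exp\bigl\{T\ell_i^\fp(\theta+\delta)-T\ell_i^\fp(\theta)\bigr\},\qquad
B_{i,k}(\theta)=\frac{d^k}{dz^k}R_i(\theta,zv)\Big|_{z=0},
\]
with $B_{i,k}=0$ where the derivative does not exist. With $x_j=T\partial_v^j\ell_i^\fp(\theta)$, the indicators are computed from $B_{i,0}=1$ and
\begin{equation}\label{eq:recursion}
B_{i,j+1}=\sum_{l=0}^j\binom jl x_{l+1}B_{i,j-l}.
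\end{equation}
Thus $B_{i,1}=x_1$, $B_{i,2}=x_1^2+x_2$ and $B_{i,3}=x_1^3+3x_1x_2+x_3$. A genuine likelihood ratio has mean one, so all of its indicators have mean zero.

\subsection{The profile likelihood ratio as a change of measure}
For small $\delta$, let $\tau_i^\delta=(\theta_i+\delta,\alpha_i^\delta)$, where $\alpha_i^\delta$ is the solution near $\alpha_i$ of
\begin{equation}\label{eq:zse}
\E_{(\theta_i+\delta,\,\alpha)}\,\ell_{i\alpha}(\tau_i)=0 .
\end{equation}
Put
\[
j_0=-\E_{\tau_i^\delta}\ell_{i\alpha\alpha}(\tau_i),\qquad
j_1=-\E_{\tau_i^\delta}\ell_{i\alpha\alpha}(\tau_i^\delta),\qquad
j_{01}=T\,\E_{\tau_i^\delta}\bigl[\ell_{i\alpha}(\tau_i)\ell_{i\alpha}(\tau_i^\delta)\bigr],
\]
\[
M_i(\delta)=\frac{\sqrt{j_0j_1}}{j_{01}},\qquad s_i(\delta)=\E_{\tau_i^\delta}\ell_{i\theta}(\tau_i).
\]
The profile likelihood can be irregular on rare samples, such as a binary history with no variation. We therefore take means conditionally on an event $G_i$, defined in \eqref{eq:G}, on which $\ell_i$ is uniformly close to $\lambda_i$. We write $\Eb=\E[\,\cdot\mid G_i]$. The event is used only in the analysis, and the tests involve no trimming.

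\begin{thm}\label{thm:bartlett}
Let Assumptions~\ref{ass:sampling}--\ref{ass:id} hold. There is $r_1>0$ such that, for all large $T$ and all $i$, $P(G_i^c)\le2e^{-cT}$ and the following statements hold.
\begin{enumerate}
\item[(i)] On $G_i$, $\ell_i^\fp$ extends holomorphically to $|\theta-\theta_i|\le2r_1$. For complex $u,\delta$ with $|u|,|\delta|\le r_1$,
\begin{equation}\label{eq:gf}
\Eb\,R_i(\theta_i-u,\delta)=\exp\{m_i(\delta)+T\psi_i(u,\delta)\},
\end{equation}
where $m_i$ and $\psi_i$ are holomorphic and
\[
|m_i(\delta)|\le C|\delta|,\qquad
|\psi_i(u,\delta)-u'I_i\delta|\le C|u||\delta|\bigl(|u|+|\delta|+T^{-1/2}\bigr).
\]
\item[(ii)] As $T\to\infty$, $e^{m_i(\delta)}-M_i(\delta)\to0$ and $\partial_u\psi_i(0,\delta)-s_i(\delta)\to0$, uniformly in $i$ and $|\delta|\le r_1$.
\item[(iii)] For every $k\ge1$, $|\Eb B_{i,k}(\theta_i)|\le C^kk!$. For fixed $k$, uniformly in $i$,
\[
\Eb B_{i,k}(\theta_i)=\partial_v^kM_i(0)+o(1).
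\]
\end{enumerate}
\end{thm}

\begin{rem}
The cancellation has a simple source. Write $R_i(\theta_i,\delta)$ as the genuine likelihood ratio of $\tau_i^\delta$ to $\tau_i$, times a factor that records the two gains from maximizing over $\alpha$. Under $\tau_i^\delta$, the score for $\alpha$ is centered at $\tau_i^\delta$, and by \eqref{eq:zse} it is also centered at $\tau_i$. Both gains are therefore of order one, even when $\delta$ does not shrink with $T$. Formula \eqref{eq:gf} also shows that profiling, which contributes $m_i$, is as large as a shift of order $1/T$ in the coefficient. The $k$-th indicator responds to the $k$-th power of such a shift.
\end{rem}

\section{Bartlett identity tests in panel data models}\label{sec:tests}

For $k\ge2$, the test statistic is
\[
\calW_k=\frac{\bigl\{\sum_{i=1}^nB_{i,k}(\hat\theta)\bigr\}^2}{\sum_{i=1}^nB_{i,k}(\hat\theta)^2},
\]
with $0/0=0$. It uses no derivative of order above $k$ and makes no allowance for the estimation of $\theta$. For $p=1$, $\calW_2$ is the profile PIM statistic. Let $b=(\sum_iI_i)^{-1}\sum_i\partial_\delta M_i(0)$, so that $b/T$ is the leading bias of $\hat\theta$. When the limits exist, define
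\begin{equation}\label{eq:kappa}
\kappa_k=\lim\frac1n\sum_{i=1}^n\partial_v^k\Bigl[M_i(\delta)e^{-b's_i(\delta)}\Bigr]_{\delta=0},\qquad
V_k=\lim\frac{k!}{n}\sum_{i=1}^n(v'I_iv)^k .
\end{equation}
Both sequences are bounded, so the limits always exist along subsequences.

\begin{thm}\label{thm:null}
Let Assumptions~\ref{ass:sampling}--\ref{ass:id} and $H_0$ hold, and let $n,T\to\infty$.
\begin{enumerate}
\item[(i)] If $k=k(n,T)\ge2$ satisfies
\begin{equation}\label{eq:rate}
k=o(\log n)\qquad\text{and}\qquad k\,n^{1/k}/T\to0,
\end{equation}
then $\calW_k\dto\chi^2_1$. For fixed $k$, \eqref{eq:rate} is the condition $n/T^k\to0$.
\item[(ii)] Let $k\ge2$ be fixed and let the limits \eqref{eq:kappa} exist. If $n/T^k\to\rho\in(0,\infty)$, then
\[
\calW_k\dto\chi_1^2\bigl(\rho\,\kappa_k^2/V_k\bigr).
\]
If $n/T^k\to\infty$, $\log n=o(T)$ and $\kappa_k\ne0$, then $\calW_k\pto\infty$.
\end{enumerate}
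\end{thm}

Appendix~\ref{app:examples} exhibits a logit model with $\kappa_k\ne0$ for every $k\ge2$. The threshold $T^k$ is therefore sharp at every order. Part (i) lets us choose the order to suit the panel.

\begin{cor}\label{cor:exp}
Let Assumptions~\ref{ass:sampling}--\ref{ass:id} and $H_0$ hold, and let $n,T\to\infty$ with $\log n=o(T)$. Then
\[
k=2\Bigl\lceil\frac{\log n}{\log(T/\log n)}\Bigr\rceil
\]
satisfies \eqref{eq:rate}, so that $\calW_k\dto\chi_1^2$.
\end{cor}

\section{Power against neglected heterogeneity}\label{sec:power}

We now ask how much heterogeneity in $\theta_i$ the tests can detect, and whether any other test can detect less. Let $p=1$ and let $k$ be even. Define
\[
d_k=\inf_{\theta\in\R}\frac{\bigl(n^{-1}\sum_i|I_i(\theta_i-\theta)|^k\bigr)^{1/k}}{\bigl(n^{-1}\sum_iI_i^k\bigr)^{1/(2k)}},
\qquad
d_k^*=\sqrt{\frac{k}{eT}}\;n^{-1/(2k)} .
\]
Up to constants, $d_k$ is the distance in $k$-th mean from $(\theta_1,\dots,\theta_n)$ to the null. If all $I_i$ equal $I$, it is exactly $\sqrt I$ times that distance. With $\Delta=\max_{i,j}|\theta_i-\theta_j|$ and $\calK$ the set of admissible values of $\tau_i$, the alternatives are
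\[
\calA(a)=\bigl\{(\tau_1,\dots,\tau_n)\in\calK^n:\ d_k\ge a\,d_k^*,\ \ \Delta\le\min(\eta,\,n^{3/(4k)}d_k)\bigr\}.
\]
The bound $\Delta\le n^{3/(4k)}d_k$ says, roughly, that at least $n^{1/4}$ individuals share the heterogeneity. It excludes isolated outliers, which a studentized sum cannot detect.

\begin{thm}\label{thm:power}
Let Assumptions~\ref{ass:sampling}--\ref{ass:id} hold with $p=1$, and let $\eta>0$ be a sufficiently small constant. Let $n,T\to\infty$, let $k$ be even and satisfy \eqref{eq:rate}, and let $a=a(n,T)>0$.
\begin{enumerate}
\item[(i)] If $\liminf a>1$ and $a^k\to\infty$, then $\calW_k\pto\infty$ uniformly over $\calA(a)$.
\item[(ii)] Suppose that $\limsup a<1$ and $a^k\to0$. Let $\E_0$ refer to any sequence of null configurations whose points lie in a fixed compact subset of the interior of $\calK$. Then every sequence of tests $\phi$ satisfies
\[
\limsup\Bigl\{\inf_{\calA(a)}\E\phi-\E_0\phi\Bigr\}\le0 .
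\]
\end{enumerate}
\end{thm}

For fixed $k$, the theorem says that $T^{-1/2}n^{-1/(2k)}$ is the minimax separation rate and that $\calW_k$ attains it throughout the range $n/T^k\to0$. In particular, the PIM test is rate optimal in mean square. For $k\to\infty$ the boundary is exact: $\calW_k$ is uniformly consistent at distance $(1+\eps)d_k^*$, and no test has nontrivial minimax power at distance $(1-\eps)d_k^*$. Since $d_k^*\to0$, the test of Corollary~\ref{cor:exp} detects shrinking alternatives whenever $\log n=o(T)$.

\begin{rem}
The order determines which alternatives are favored. Let $k$ be fixed, and let $N$ individuals, $n^{1/4}\ll N\le n/2$, deviate by a common small amount $u$. Then $\calW_k$ is consistent if $N(Tu^2)^{k/2}\gg\sqrt n$. For $k=2$ this is the boundary that Raiola and Salish (2025) obtain in linear models. Raising $k$ weakens the requirement on $u$ when $N\ll\sqrt n$ and strengthens it when $N\gg\sqrt n$.
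\end{rem}

\section{Conclusion}\label{sec:conclusion}

The profile likelihood violates each Bartlett identity by only a bounded amount. Each step up the sequence of identities therefore allows one more power of $T$ in the cross-sectional sample size, and a growing order allows every $n$ with $\log n=o(T)$. For a scalar coefficient, the even-order tests are also minimax against heterogeneity.

Our conditions do not nest those of Schumann (2026). We need no stationarity, identical distributions or high-level rate assumptions, but we do need bounded analytic log-densities. The results are asymptotic. High-order indicators have heavy tails, and we have not studied the accuracy of the $\chi^2$ approximation in small samples.

\appendix

\section{Assumptions}\label{app:ass}

The densities and true parameters may vary with $n$ and $T$. The sets and constants below may not.

\begin{ass}[Sampling]\label{ass:sampling}
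Individuals are independent. Given the past, $Y_{it}$ has density $f_{it}(\cdot\mid Y_{i,t-1},\dots,Y_{i,t-L};\tau_i)$ with respect to a probability measure $\mu$, where $L\ge0$ is fixed. The sets $\Theta$ and $\calJ$ are compact and convex. Every $\tau_i$ lies in a compact subset $\calK$ of the interior of $\Theta\times\calJ$.
\end{ass}

\begin{ass}[Analyticity]\label{ass:analytic}
There are $r_0,K>0$ such that, for all $i$, $t$ and all values of the outcomes, $\tau\mapsto\log f_{it}$ extends to a holomorphic function bounded by $K$ on the open $2r_0$-neighborhood of $\Theta\times\calJ$ in $\mathbb C^{p+1}$.
\end{ass}

\begin{ass}[Identification]\label{ass:id}
There is $c_0>0$ such that $\E_{\tau'}[\ell_i(\tau')-\ell_i(\tau)]\ge c_0|\tau-\tau'|^2$ for all large $T$, all $i$, all $\tau'\in\calK$ and all $\tau\in\Theta\times\calJ$.
\end{ass}

In static or dynamic logit and probit with bounded covariates, the choice probabilities are holomorphic and nonzero near any compact real interval, so Assumption~\ref{ass:analytic} holds. The Kullback--Leibler divergence in one period is at least a constant times the squared difference of the indices. Assumption~\ref{ass:id} therefore holds if the time-averaged second-moment matrix of the regressors, including the constant and the lags, is uniformly positive definite.

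\section{Intermediate results}\label{app:inter}

We fix an individual and drop the subscript $i$, except in $\tau_i=(\theta_i,\alpha_i)$. We write $f_t$ for the true transition density. Let $\mathfrak B$ be the separable Banach space of functions that are continuous on the closed complex $r_0$-neighborhood of $\Theta\times\calJ$ and holomorphic inside, with the supremum norm $\|\cdot\|$. We regard the period log-likelihoods $\ell_t$, their average $\ell$, and $\lambda$ as elements of $\mathfrak B$.

We use Cauchy's estimates and the Schwarz lemma along complex lines, together with two other standard facts. First, a holomorphic function on a ball of $\mathfrak B$ is a sum of $m$-homogeneous polynomials $\calP_m$. If it is bounded by $S$ on $\|z\|\le s$, then $\|\calP_m\|:=\sup_{\|z\|\le1}|\calP_m(z)|\le Ss^{-m}$. Each $\calP_m$ is the diagonal of a symmetric $m$-linear form of norm at most $e^m\|\calP_m\|$ (Mujica, 1986). Second, if $H$ is holomorphic on a ball, $H(0)=0$ and $\operatorname{Re}H\le S$, then $|H|\le2S$ on the ball of half the radius. This is the Borel--Carath\'eodory inequality.

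The first lemma expresses profiling as a holomorphic operation on $\mathfrak B$.

\begin{lem}\label{lem:profile}
There are constants $r,r'\in(0,1)$ with the following properties. If $\|g-\lambda\|<4r$ and $|\theta-\theta_i|<4r$, then $g_\alpha(\theta,\cdot)$ has a unique zero $\alpha(g,\theta)$ in the disc $|\alpha-\alpha_i|\le r'$. The map $(g,\theta)\mapsto g^\fp(\theta):=g(\theta,\alpha(g,\theta))$ is holomorphic and bounded by $C$. For $\|g-\lambda\|,\|z\|,|\theta-\theta_i|\le r$ and $\tau=(\theta,\alpha(g,\theta))$,
\begin{equation}\label{eq:envelope}
(g+z)^\fp(\theta)=g^\fp(\theta)+z(\tau)-\frac{z_\alpha(\tau)^2}{2g_{\alpha\alpha}(\tau)}+O(\|z\|^3).
\end{equation}
On the event
\begin{equation}\label{eq:G}
G=\{\|\ell-\lambda\|\le r/4\},
\end{equation}
and for real $\theta$ with $|\theta-\theta_i|<4r$, this $\ell^\fp(\theta)$ is the profile log-likelihood, and the eigenvalues of its Hessian are at most $-c_0$.
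\end{lem}

\begin{proof}
Assumption~\ref{ass:id} gives $\lambda_\tau(\tau_i)=0$ and shows that the eigenvalues of $-\lambda_{\tau\tau}(\tau_i)$ are at least $2c_0$. Take $r'$ small, and then $r$ much smaller. By Cauchy's estimates, $\alpha\mapsto\alpha-g_\alpha(\theta,\alpha)/\lambda_{\alpha\alpha}(\tau_i)$ maps the disc into itself with Lipschitz constant $1/2$. Its fixed point is a uniform limit of holomorphic iterates and is therefore holomorphic. Taylor expansion of the first-order condition gives \eqref{eq:envelope}.

On $G$, any maximizer $\hat\alpha$ of $\ell(\theta,\cdot)$ satisfies
\[
c_0|\hat\alpha-\alpha_i|^2\le\lambda(\tau_i)-\lambda(\theta,\hat\alpha)\le\lambda(\tau_i)-\lambda(\theta,\alpha_i)+r/2\le Cr.
\]
It thus lies in the disc and in the interior of $\calJ$, so it equals $\alpha(\ell,\theta)$. The profile Hessian is a Schur complement of $\ell_{\tau\tau}(\theta,\hat\alpha)$, whose eigenvalues are at most $-c_0$ when $r'$ and $r$ are small.
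\end{proof}

Since $\delta$ is complex in Theorem~\ref{thm:bartlett}, we need complex transition kernels. Let $W_t=(Y_{t-L},\dots,Y_t)$, with the unused first coordinate of $W_0$ fixed arbitrarily. An \emph{$\eps$-chain} is a complex measure $Q=\prod_tq_t(y_t\mid w_{t-1})\,d\mu(y_t)$ with
\[
\int q_t(y\mid w)\,d\mu(y)=1,\qquad |q_t/f_t-1|\le\eps .
\]
It has total mass one and satisfies $|Q|\le e^{\eps T}P$. We write $\E_Q$ for its integral. By the identity theorem, the model at a complex $\tau$ near $\tau_i$ is a $C|\tau-\tau_i|$-chain, which defines $\E_\tau$ for such $\tau$. The total variation of $Q$ may be exponentially large, but its centered moments obey the usual bounds.

\begin{lem}\label{lem:chain}
Let $Q$ be an $\eps$-chain with $\eps$ below a small constant, and let $Z=\ell-\E_Q\ell$.
\begin{enumerate}
\item[(i)] $\|\E_Q\ell-\lambda\|\le C\eps$.
\item[(ii)] $|\E_Q\calP(Z)|\le\|\calP\|(Cm/T)^{m/2}$ for each $m$-homogeneous polynomial $\calP$ with $1\le m\le T$.
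\item[(iii)] If $Q$ is a probability measure, then $\E_Q\|Z\|^{2m}\le(Cm/T)^m$ for all $m\ge1$, and $\E_Qe^{cT\|Z\|^2}\le2$. In particular, $P(G^c)\le2e^{-cT}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q_t$ and $P_t$ be the transition operators from $W_{t-1}$ to $W_t$ under $Q$ and $P$. Put $Q_{s,t}=Q_{s+1}\cdots Q_t$, and define $P_{s,t}$ likewise. Let $D=L+1$, $\omega=e^{-KD}$ and $\osc g=\inf_{x\in\mathbb C}\sup|g-x|$. The kernel $P_{s,s+D}$ dominates $\omega\mu^{\otimes D}$, so it contracts $\osc$ by the factor $1-\omega$. The operator $Q_{s,s+D}-P_{s,s+D}$ annihilates constants and has norm at most $(1+\eps)^D-1\le\omega/2$. Hence $\osc(Q_{s,t}g)\le C\vartheta^{t-s}\sup|g|$ for a constant $\vartheta<1$.

Let $\pi_t=Q_{0,t}(W_0,\cdot)$. Since $\sup|Q_jg-g|\le3\osc g$, the identity $Q_{0,t}-Q_{s,t}=\sum_{j=1}^s(Q_j-\mathrm{id})Q_{j,t}$ gives, in total variation,
\begin{equation}\label{eq:mixing}
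\sup_w\|Q_{s,t}(w,\cdot)-\pi_t\|\le C\vartheta^{t-s},\qquad\|\pi_t\|\le C\qquad(0\le s\le t\le T).
\end{equation}
Similarly, $Q_{0,t}-P_{0,t}=\sum_{j=1}^tP_{0,j-1}(Q_j-P_j)Q_{j,t}$ has norm at most $C\eps$. This proves (i).

For (ii), let $A$ be the symmetric form of $\calP$ and let $\xi_t=\ell_t-\E_Q\ell_t$, a bounded function of $W_t$. Then
\[
|\E_Q\calP(Z)|\le T^{-m}m!\sum_{t_1\le\dots\le t_m}|\E_QA(\xi_{t_1},\dots,\xi_{t_m})| .
\]
In each integral, write the kernel $Q_{t_j,t_{j+1}}$ as $\pi_{t_{j+1}}$ plus a remainder bounded by \eqref{eq:mixing}. This gives $2^{m-1}$ terms, each an integral against a product measure over consecutive blocks of indices. A term with a block of size one vanishes, because $A$ is multilinear and $\int\xi_t\,d\pi_t=0$. Every other term has $l\le m/2$ blocks and is bounded by $C^m\|\calP\|\prod\vartheta^{t_{j+1}-t_j}$, where the product runs over gaps within blocks. Summing over these gaps costs a factor $C^m$. The number of choices for the starting times of the blocks is at most
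\[
\binom{T+l-1}{l}\le\frac{(2T)^l}{l!}\le e^m(2T/m)^{m/2}.
\]
With $m!\le m^m$, this proves (ii).

The same argument applies to the real and imaginary parts of $Z(\tau)$ at each $\tau$ in the $2r_0$-neighborhood. For a probability measure it gives $\E_Q|Z(\tau)|^{2m}\le(Cm/T)^m$ when $2m\le T$, and this bound is trivial when $2m>T$. By the mean value property, $\|Z\|\le C\int|Z(\tau)|\,d\tau$ over that neighborhood. Minkowski's inequality and the exponential series now give (iii).
\end{proof}

\begin{lem}\label{lem:laplace}
Let $\eps$ be a sufficiently small constant. Let $Q$ be an $\eps$-chain and $Z=\ell-\E_Q\ell$. Let $\varphi$ be holomorphic on $\|z\|<2r$ with $|\varphi(z)|\le\eps\|z\|^2$. Then, for all $T$ above a constant,
\[
\bigl|\E_Q[e^{T\varphi(Z)}\one_G]-1\bigr|\le1/2 .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:chain}(i), $\|Z\|\le r/2$ on $G$, and $\|Z\|\le K':=2K+2$ everywhere. Expand $e^{T\varphi}=\sum_m\calP_m$, where $\calP_0=1$ and $\|\calP_m\|\le e^{T\eps s^2}s^{-m}$ for all $s\le r$. Let $N=\lfloor\gamma T\rfloor$, with $\gamma\in(0,1)$ to be chosen and $\eps\le\gamma$. The difference to be bounded is
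\[
\sum_{m=1}^N\E_Q\calP_m(Z)+\E_Q\Bigl[\one_G\sum_{m>N}\calP_m(Z)\Bigr]-\E_Q\Bigl[\one_{G^c}\sum_{m=0}^N\calP_m(Z)\Bigr].
\]
In the first sum take $s=r\sqrt{m/(\gamma T)}$. Lemma~\ref{lem:chain}(ii) gives $|\E_Q\calP_m(Z)|\le(C\gamma)^{m/2}$. In the other two terms take $s=r$ and use $|Q|\le e^{\eps T}P$. They are bounded by $e^{2\eps T}2^{-N}$ and $4e^{2\eps T}(K'/r)^Ne^{-cT}$. Choose $\gamma$ so that $C\gamma\le1/64$ and $\gamma\log(K'/r)\le c/2$, and then take $\eps\le\min(\gamma,c)/8$. The first sum is at most $1/7$, and the other terms tend to zero.
\end{proof}

The next lemma allows us to take logarithms of complex generating functions.

\begin{lem}\label{lem:zeros}
Let $\eps$ be below a small constant.
\begin{enumerate}
\item[(i)] If $U_t(W_t)$ are complex functions bounded by $\eps$, then $\exp(\sum_tU_t)\,dP$ is a nonzero multiple of a $C\eps$-chain.
\item[(ii)] If $F$ is holomorphic and bounded by $\eps$ on $\|g-\lambda\|<4r$, then $\E[e^{TF(\ell)}\one_G]\ne0$ for all $T$ above a constant.
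\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $h_t(w)=\E[\exp(\sum_{s>t}U_s)\mid W_t=w]$. Put $A=8D/\omega$, with $D$ and $\omega$ as above, and assume $A\eps\le\omega/2$. We claim that $h_t=c_t(1+g_t)$ with $c_t\ne0$ and $\sup|g_t|\le A\eps$. For $t>T-D$ this holds with $c_t=1$. If it holds at $t+D$, then
\[
h_t=c_{t+D}(1+P_{t,t+D}\,g_{t+D}+e_t),\qquad\sup|e_t|\le4D\eps=\omega A\eps/2 .
\]
The minorization of $P_{t,t+D}$ gives $P_{t,t+D}\,g_{t+D}=x+g$, with a constant $|x|\le A\eps$ and $\sup|g|\le(1-\omega)A\eps$. Take $c_t=c_{t+D}(1+x)$. Then $\sup|g_t|\le(1-\omega/2)A\eps/(1-A\eps)\le A\eps$, which proves the claim.

Now set $q_t=f_t\,e^{U_t}h_t(W_t)/h_{t-1}(W_{t-1})$. Since $h_{t-1}=P_t(e^{U_t}h_t)=c_t\{1+O(\eps)\}$, these kernels integrate to one and satisfy $q_t/f_t=1+O(\eps)$. Their product is $\exp(\sum_tU_t)\prod_tf_t/h_0(W_0)$.

(ii) For $\|g-\lambda\|<2r$, apply (i) to $U_t=F'(g)[\ell_t]$, where $F'$ is the Fr\'echet derivative. This gives a $C\eps$-chain $Q^g$. The map
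\[
\Gamma(g)=\E_{Q^g}\ell=\E\bigl[\ell\,e^{TF'(g)[\ell]}\bigr]\big/\,\E\bigl[e^{TF'(g)[\ell]}\bigr]
\]
is holomorphic, and $\|\Gamma(g)-\lambda\|\le C\eps$ by Lemma~\ref{lem:chain}(i). By Cauchy's estimates it is a contraction of the ball $\|g-\lambda\|\le r$. Let $g$ be its fixed point and put $\varphi(z)=F(g+z)-F(g)-F'(g)[z]$, so that $|\varphi(z)|\le C\eps\|z\|^2$ for $\|z\|<2r$. Then $\E[e^{TF(\ell)}\one_G]$ is a nonzero multiple of $\E_{Q^g}[e^{T\varphi(\ell-g)}\one_G]$. Since $g=\E_{Q^g}\ell$, Lemma~\ref{lem:laplace} shows that the latter is nonzero.
\end{proof}

The last lemma extracts high derivatives from a generating function.

\begin{lem}\label{lem:bell}
Let $h$ be holomorphic near the disc $|z|\le s_0$, with $h(0)=0$ and $|h|\le S$ on the disc. Put $x=h'(0)$ and $\beta_k=(e^h)^{(k)}(0)$.
\begin{enumerate}
\item[(i)] $|\beta_k|\le e^{3k}\{|x|+(k+\sqrt{kS})/s_0\}^k$.
\item[(ii)] If $h$ is real on the real axis and $\gamma:=8kS/(s_0x)^2\le1/2$, then $\beta_k/x^k\ge(1-\gamma)^k$.
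\end{enumerate}
\end{lem}

\begin{proof}
We have $s_0|x|\le S$ and $|h(z)-xz|\le2S|z|^2/s_0^2$. On the circle of radius $k/\{|x|+(k+\sqrt{kS})/s_0\}$ this gives $|h|\le3k$, and (i) is Cauchy's estimate.

For (ii), we show by induction that $|\beta_{j+1}-x\beta_j|\le\gamma|x\beta_j|$ for $j<k$. The induction hypothesis gives $|\beta_{j-l}|\le(2/|x|)^l|\beta_j|$. Let $q=2k/(s_0|x|)$, so that $q\le\gamma/4$. By the recursion \eqref{eq:recursion} and the bound $|h^{(l)}(0)|\le l!\,Ss_0^{-l}$,
\[
|\beta_{j+1}-x\beta_j|\le|\beta_j|\frac S{s_0}\sum_{l\ge1}(l+1)q^l\le|\beta_j|\frac{4qS}{s_0}=\gamma|x\beta_j| .\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The identities}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:bartlett}}}]
The holomorphic extension and the probability bound are in Lemmas~\ref{lem:profile} and~\ref{lem:chain}. Below, $u$ and the increments $\delta$ range over a fixed small complex ball, which we shrink finitely many times. We take $r_1$ to be half its final radius.

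\emph{Step 1: logarithms.} Put $\theta=\theta_i-u$ and apply Lemma~\ref{lem:zeros}(ii) to
\[
F(g)=g^\fp(\theta+\delta_1)+g^\fp(\theta+\delta_2)-2g^\fp(\theta).
\]
It shows that $\Eb[R(\theta,\delta_1)R(\theta,\delta_2)]$ has a holomorphic logarithm $H(u,\delta_1,\delta_2)$ with $H(u,0,0)=0$. Since $\operatorname{Re}H\le CT$, the Borel--Carath\'eodory inequality gives $|H|\le CT$. Define
\[
h(u,\delta)=H(u,\delta,0),\qquad m(\delta)=h(0,\delta),\qquad T\psi(u,\delta)=h(u,\delta)-m(\delta),
\]
\[
T\chi(u,\delta_1,\delta_2)=H(u,\delta_1,\delta_2)-h(u,\delta_1)-h(u,\delta_2).
\]
The function $\psi$ is bounded and vanishes when $u=0$ or $\delta=0$. By Lemma~\ref{lem:chain}(iii), its mixed derivative at the origin is $-\Eb\ell^\fp_{\theta\theta}(\theta_i)=I+O(T^{-1/2})$. The formula $\psi(u,\delta)=\int_0^1\!\int_0^1u'\psi_{u\delta}(su,t\delta)\delta\,ds\,dt$ and Cauchy's estimates give the stated bound on $\psi$.

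In the same way, $\chi$ is bounded and vanishes when $\delta_1=0$ or $\delta_2=0$. Its mixed derivative at the origin is $T\operatorname{var}(\ell^\fp_\theta(\theta_i)\mid G)$. By \eqref{eq:envelope}, $\ell^\fp_\theta(\theta_i)$ differs by $O(\|\ell-\lambda\|^2)$ from the efficient score $(\ell_\theta-\lambda_{\theta\alpha}\ell_\alpha/\lambda_{\alpha\alpha})(\tau_i)$, whose variance is $I/T$. Hence, for later use,
\begin{equation}\label{eq:chi}
|\chi(u,\delta_1,\delta_2)-\delta_1'I\delta_2|\le C|\delta_1||\delta_2|\bigl(|u|+|\delta_1|+|\delta_2|+T^{-1/2}\bigr).
\end{equation}

\emph{Step 2: change of measure.} By Lemma~\ref{lem:chain}(i), $\tau\mapsto\E_\tau\ell$ is holomorphic and bounded near $\tau_i$. The left side of \eqref{eq:zse} vanishes at $(\delta,\alpha)=(0,\alpha_i)$, where its $\alpha$-derivative is $-\lambda_{\alpha\alpha}(\tau_i)\ge2c_0$. The contraction argument of Lemma~\ref{lem:profile} gives a holomorphic solution with $|\alpha^\delta-\alpha_i|\le C|\delta|$. The $\alpha$-derivative of the left side of \eqref{eq:zse} at this solution is $j_{01}$. Thus $j_0,j_1,j_{01}$ are bounded and holomorphic, and all equal $-\lambda_{\alpha\alpha}(\tau_i)$ at $\delta=0$. It follows that $M$ is bounded and holomorphic, as is $s$.

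Let $Q$ be the model at $\tau^\delta$, let $\lambda^\delta=\E_Q\ell$, and put
\[
\Phi(g)=\{g^\fp(\theta_i+\delta)-g(\tau^\delta)\}-\{g^\fp(\theta_i)-g(\tau_i)\}.
\]
On $G$ we have the exact identity
\begin{equation}\label{eq:com}
R(\theta_i,\delta)\,dP=e^{T\Phi(\ell)}\,dQ .
\end{equation}
The score identity, continued analytically, gives $\lambda^\delta_\alpha(\tau^\delta)=0$, and \eqref{eq:zse} gives $\lambda^\delta_\alpha(\tau_i)=0$. Hence $\alpha(\lambda^\delta,\theta_i+\delta)=\alpha^\delta$ and $\alpha(\lambda^\delta,\theta_i)=\alpha_i$. By \eqref{eq:envelope}, both $\Phi$ and its derivative vanish at $\lambda^\delta$. Moreover, $|\Phi|\le C|\delta|$ on $\|g-\lambda\|<4r$. The Schwarz lemma therefore gives
\begin{equation}\label{eq:Phi}
|\Phi(\lambda^\delta+z)|\le C|\delta|\,\|z\|^2\qquad(\|z\|<2r).
\end{equation}
By \eqref{eq:com} and Lemma~\ref{lem:laplace}, $|P(G)e^{m(\delta)}-1|\le1/2$. Since $m$ is continuous and $m(0)=0$, it is bounded, and the Schwarz lemma gives $|m(\delta)|\le C|\delta|$. This proves (i).

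\emph{Step 3: the limit.} Let $\delta$ be real, so that $Q$ is a probability measure. Put $Z=\ell-\lambda^\delta$, $\zeta_1=\sqrt T\ell_\alpha(\tau^\delta)$ and $\zeta_0=\sqrt T\ell_\alpha(\tau_i)$. By \eqref{eq:envelope},
\[
T\Phi(\ell)=\frac{\zeta_1^2}{2j_1}-\frac{\zeta_0^2}{2j_0}+O(T\|Z\|^3)\quad\text{on }G.
\]
By Lemma~\ref{lem:chain} and \eqref{eq:Phi}, the remainder tends to zero in $Q$-probability, $Q(G)\to1$, and $\E_Q[e^{2T\Phi(\ell)}\one_G]\le2$. The vector $(\zeta_1,\zeta_0)$ is centered under $Q$, with variances $j_1$ and $j_{00}$, say, and covariance $j_{01}$. Take any sequence of individuals with $T\to\infty$, and a subsequence along which these quantities and $j_0$ converge.

A linear combination of $\zeta_1$ and $\zeta_0$ has the form $T^{-1/2}\sum_t\xi_t(W_t)$ with bounded centered $\xi_t$. By \eqref{eq:mixing}, $g_t=\sum_{s\ge t}Q_{t,s}\xi_s$ is bounded, and
\[
\sum_t\xi_t(W_t)=\sum_t\{g_t(W_t)-Q_tg_t(W_{t-1})\}
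\]
is a sum of bounded martingale differences. Their conditional variances are bounded functions of $W_{t-1}$, so by \eqref{eq:mixing} their average converges in probability to the limiting variance. Bounded differences and convergence of the conditional variance imply asymptotic normality (Hall and Heyde, 1980, Corollary~3.1). By uniform integrability and the Gaussian integral formula, $e^{m(\delta)}$ has the same limit as
\[
\det\left\{\begin{pmatrix}1&0\\0&1\end{pmatrix}-\begin{pmatrix}j_1&j_{01}\\j_{01}&j_{00}\end{pmatrix}\begin{pmatrix}1/j_1&0\\0&-1/j_0\end{pmatrix}\right\}^{-1/2}
=\frac{\sqrt{j_0j_1}}{j_{01}}=M(\delta).
\]
Differentiating \eqref{eq:gf} in $u$ gives
\[
e^{m(\delta)}\partial_u\psi(0,\delta)=\Eb\bigl[R(\theta_i,\delta)\{\ell^\fp_\theta(\theta_i)-\ell^\fp_\theta(\theta_i+\delta)\}\bigr].
\]
The term in braces equals $\lambda^\delta_\theta(\tau_i)-\lambda_\theta^\delta(\tau^\delta)+O(\|Z\|)=s(\delta)+O(\|Z\|)$. By \eqref{eq:com} and the Cauchy--Schwarz inequality, $\partial_u\psi(0,\delta)-s(\delta)\to0$.

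Both differences in (ii) thus tend to zero for every small real $\delta$, along any sequence of individuals. They are uniformly bounded and holomorphic in $\delta$. Montel's theorem and the identity theorem give (ii). Part (iii) follows from (i), (ii) and Cauchy's estimates.
\end{proof}

\subsection{Null distributions}

We first record the moments of the indicator, uniformly in its order.

\begin{lem}\label{lem:moments}
Let $k\ge2$, $k/T\to0$, $u=\theta_i-\theta$ and $I_v=v'I_iv$. For each sufficiently small $\eps>0$ there are $c_\eps,C_\eps>0$ such that the following hold for large $T$, uniformly in $i$.
\begin{enumerate}
\item[(i)] For complex $u$ with $|u|\le r_1$,
\[
|\Eb B_{i,k}(\theta)|\le C^k(k+T|u|)^k,\qquad\Eb|B_{i,k}(\theta)|^4\le C^k(\sqrt{kT}+T|u|)^{4k}.
\]
\item[(ii)] If $p=1$, $k$ is even, and $u$ is real with $|u|\le c_\eps$, then
\[
\Eb B_{i,k}(\theta)\ge(1-\eps)^k(TI_iu)^k-(C_\eps k)^k.
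\]
\item[(iii)] If $u$ is real and $|u|\le\eps\sqrt{k/T}$, then
\[
(ckT)^k\le\Eb B_{i,k}(\theta)^2\le e^2k\,e^{C\eps k}(kTI_v/e)^k .
\]
\item[(iv)] If $k$ is fixed and $\sqrt Tu\to0$, then $\Eb B_{i,k}(\theta)^2=k!\,(TI_v)^k\{1+o(1)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For the mean, apply Lemma~\ref{lem:bell}(i) to $z\mapsto h(u,zv)$, with $S=C(1+T|u|)$. For the fourth moment, apply it on $G$ to $z\mapsto T\{\ell^\fp(\theta+zv)-\ell^\fp(\theta)\}$, with $S=CT$ and $|x|\le CT(\|\ell-\lambda\|+|u|)$. Then use Lemma~\ref{lem:chain}(iii).

(ii) Let $A$ be large, depending on $\eps$. If $T|u|\le Ak$, the claim follows from (i). Otherwise $z\mapsto h(u,z)$ has $S\le CT|u|$ and $x=TI_iu\{1+O(A^{-1}+|u|+T^{-1/2})\}$. Lemma~\ref{lem:bell}(ii) then applies with $\gamma=O(1/A)$.

(iii) The second moment is $\partial_{z_1}^k\partial_{z_2}^k\exp H(u,z_1v,z_2v)$ at the origin. On the torus $|z_1|=|z_2|=\sqrt{k/(TI_v)}$, Theorem~\ref{thm:bartlett}(i) and \eqref{eq:chi} give $|H|\le k(1+C\eps)$. Cauchy's estimate and $k!\le e\sqrt k(k/e)^k$ give the upper bound.

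For the lower bound, let $\delta=\sqrt{k/T}\,v$. The function $z\mapsto H(u,zv,\delta)-h(u,\delta)$ has $S\le C\sqrt{kT}$ and $x=\sqrt{kT}\,I_v\{1+O(\eps)\}$. Lemma~\ref{lem:bell}(ii) applies with $\gamma=O(\sqrt{k/T})$ and gives
\[
\Eb[B_{i,k}(\theta)R_i(\theta,\delta)]\ge e^{h(u,\delta)}(c\sqrt{kT})^k .
\]
Since $|h(u,\delta)|\le Ck$ and $\Eb R_i(\theta,\delta)^2=e^{H(u,\delta,\delta)}\le e^{Ck}$, the Cauchy--Schwarz inequality gives the claim.

(iv) Here $H(u,z_1v/\sqrt T,z_2v/\sqrt T)-I_vz_1z_2\to0$ locally uniformly, so the derivatives converge as well.
\end{proof}

Condition \eqref{eq:rate} implies $k/T\to0$ and, eventually, $\log n\le k\log(T/k)=o(T)$. In every case considered, therefore, $P(\bigcap_iG_i)\ge1-2ne^{-cT}\to1$. Until the proof of Theorem~\ref{thm:power}(ii) we work conditionally on $\bigcap_iG_i$, under which the individuals remain independent. Write
\[
\bar B(\theta)=\sum_i\Eb B_{i,k}(\theta),\qquad\nu(\theta)=\sum_iB_{i,k}(\theta)-\bar B(\theta).
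\]
Because $k$ may grow, we expand around the pseudo-true value of $\hat\theta$.

\begin{lem}\label{lem:plugin}
Let $\Delta=\max_{i,j}|\theta_i-\theta_j|$ be below a small constant, and let $n,T\to\infty$ with $k/T\to0$. There is a nonrandom $\theta^\circ$ such that, with $u_i=\theta_i-\theta^\circ$,
\[
\max_i|u_i|\le C(\Delta+1/T),\qquad\hat\theta-\theta^\circ=\Op\bigl((nT)^{-1/2}\bigr).
\]
Under $H_0$, $T(\theta^\circ-\theta_0)-b\to0$. Moreover, with $U=C^k\sum_i(\sqrt{kT}+T|u_i|)^{2k}$,
\begin{equation}\label{eq:plugin}
|\nu(\hat\theta)-\nu(\theta^\circ)|^2+\sum_i|B_{i,k}(\hat\theta)-B_{i,k}(\theta^\circ)|^2=\Op(U/n).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal N$ be the closed real ball of radius $r_1/2$ around $\theta_1$. By Lemma~\ref{lem:profile}, every $\ell_i^\fp$ is strongly concave on $\mathcal N$. The inequality $\sum_i\ell_i^\fp(\hat\theta)\ge\sum_i\ell_i(\theta_1,\alpha_i)$ and Assumption~\ref{ass:id} give
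\[
\frac{c_0}n\sum_i|\hat\theta-\theta_i|^2\le C\Delta^2+\frac2n\sum_i\|\ell_i-\lambda_i\|=C\Delta^2+\op(1).
\]
So $\hat\theta$ is interior to $\mathcal N$ with probability tending to one.

Let $\theta^\circ$ maximize $n^{-1}\sum_i\Eb\ell_i^\fp$ over $\mathcal N$. By \eqref{eq:gf},
\begin{equation}\label{eq:score}
T\,\Eb\ell^\fp_{i\theta}(\theta)=\partial_\delta m_i(0)+T\partial_\delta\psi_i(\theta_i-\theta,0).
\end{equation}
The gradient of the criterion at $\theta_1$ is thus $O(\Delta+1/T)$. Strong concavity gives the bound on $u_i$ and shows that $\theta^\circ$ is interior. The average score at $\theta^\circ$ therefore has mean zero. Its variance is $O(1/(nT))$, since each score is a Lipschitz function of $\ell_i$ on $G_i$. Strong concavity now gives the rate of $\hat\theta-\theta^\circ$. Under $H_0$, summing \eqref{eq:score} at $\theta^\circ$ and using Theorem~\ref{thm:bartlett} gives $T(\theta^\circ-\theta_0)=b+o(1)$.

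Finally, the vector $(\nu,B_{1,k},\dots,B_{n,k})$ is holomorphic on $|\theta-\theta^\circ|<3T^{-1/2}$. By Lemma~\ref{lem:moments}(i), its squared Euclidean norm has mean $O(U)$ at each point. By the mean value property and Cauchy's estimate, its derivative is $\Op(\sqrt{TU})$ uniformly on $|\theta-\theta^\circ|\le T^{-1/2}$. Multiplying by $|\hat\theta-\theta^\circ|$ gives \eqref{eq:plugin}.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:null}}}]
Under $H_0$ we have $|u_i|\le C/T$. Let $\sigma^2=\operatorname{var}\nu(\theta^\circ)$. By Lemma~\ref{lem:moments}(i) and (iii), the squared mean of $B_{i,k}(\theta^\circ)$ is at most $(Ck/T)^k$ times its second moment. Since $k=o(\log n)$, it follows that
\[
\sigma^2\ge n(ckT)^k,\qquad
\sigma^{-4}\sum_i\Eb B_{i,k}(\theta^\circ)^4\le\frac{C^k}n\to0,\qquad\frac{U}{n\sigma^2}\le\frac{C^k}n\to0 .
\]
Lyapunov's theorem gives $\nu(\theta^\circ)/\sigma\dto\mathrm N(0,1)$, and Chebyshev's inequality gives $\sigma^{-2}\sum_iB_{i,k}(\theta^\circ)^2\pto1$. By \eqref{eq:plugin}, both statements hold at $\hat\theta$ as well. It remains to find the limit of $\bar B(\hat\theta)/\sigma$.

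(i) For any fixed $A$, on the event $|\hat\theta-\theta^\circ|\le A(nT)^{-1/2}$, Lemma~\ref{lem:moments}(i) gives
\[
\frac{|\bar B(\hat\theta)|}{\sigma}\le C^k\sqrt n\,\frac{(k+A\sqrt{T/n})^k}{(kT)^{k/2}}
\le\Bigl(\frac{Ckn^{1/k}}T\Bigr)^{k/2}+\bigl(CAn^{-1/4}\bigr)^k\to0 .
\]
The second inequality uses $k\ge2$. This proves (i).

(ii) Now $n/T\to\infty$, so Lemma~\ref{lem:plugin} gives $T(\hat\theta-\theta_0)-b\pto0$. By Theorem~\ref{thm:bartlett}, uniformly in $i$ and $|\delta|\le r_1$,
\[
\exp\{m_i(\delta)+T\psi_i(\theta_0-\hat\theta,\delta)\}=M_i(\delta)e^{-b's_i(\delta)}+\op(1).
\]
Cauchy's formula gives $\bar B(\hat\theta)/n\pto\kappa_k$, and Lemma~\ref{lem:moments}(iv) gives $\sigma^2/(nT^k)\to V_k$. Hence $\bar B(\hat\theta)/\sigma=\sqrt{n/T^k}\,\{\kappa_k/\sqrt{V_k}+\op(1)\}$, which proves both claims.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Corollary~\ref{cor:exp}}}]
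Put $x=T/\log n$, which tends to infinity. Then $k\le2+2\log n/\log x=o(\log n)$ and $n^{1/k}\le\sqrt x$. Eventually $k\le\log n$, so $kn^{1/k}/T\le x^{-1/2}\to0$.
\end{proof}

\subsection{Power}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:power}(i)}}]
Take any sequence of configurations in $\calA(a)$, and increase $a$ so that $d_k=ad_k^*$. Passing to subsequences, we may assume that either $a\to\infty$ or $a$ is bounded.

If $a\to\infty$, use a fixed $\eps$ that is admissible in Lemma~\ref{lem:moments}. We take $\eta$ so small that $\max_i|u_i|\le c_\eps/2$ eventually. If $a$ is bounded, then $k\to\infty$ and $\Delta\le Cn^{1/(4k)}\sqrt{k/T}\to0$, so this bound on $u_i$ holds for every $\eps$. We then choose $\eps$ so that $e^{C\eps}(1-\eps)^{-4}<\liminf a^2$, with $C$ from Lemma~\ref{lem:moments}(iii). In both cases,
\begin{equation}\label{eq:a}
k\,e^{C\eps k}(1-\eps)^{-4k}a^{-2k}\to0 .
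\end{equation}

Define
\[
S(\theta)=T^k\sum_i|I_i(\theta_i-\theta)|^k,\qquad\sigma_*^2=(kT/e)^k\sum_iI_i^k,\qquad\bar S=(1-\eps)^{2k}S(\theta^\circ).
\]
The definitions of $d_k$ and $d_k^*$ give $S(\theta^\circ)\ge a^k\sigma_*$ and $S(\theta^\circ)\ge n(cTd_k)^k$. In particular, $\sigma_*=o(\bar S)$ by \eqref{eq:a}. Since $Td_k^*\to\infty$, Lemma~\ref{lem:plugin} gives $\max_i|u_i|\le Cn^{3/(4k)}d_k$. Hence
\begin{equation}\label{eq:nodom}
\sum_i(T|u_i|)^{2k}\le\max_i(T|u_i|)^k\sum_i(T|u_i|)^k\le C^kn^{-1/4}S(\theta^\circ)^2 .
\end{equation}

We first bound the noise. Use Lemma~\ref{lem:moments}(iii) for individuals with $|u_i|\le\eps\sqrt{k/T}$, and Lemma~\ref{lem:moments}(i) for the others. By \eqref{eq:a}, \eqref{eq:nodom} and $k=o(\log n)$,
\[
\sum_i\Eb B_{i,k}(\theta^\circ)^2\le e^2k\,e^{C\eps k}\sigma_*^2+(C/\eps)^{2k}\sum_i(T|u_i|)^{2k}=o(\bar S^2).
\]
Likewise $U/n\le C^kS(\theta^\circ)^2/n=o(\bar S^2)$. By \eqref{eq:plugin},
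\[
\nu(\hat\theta)=\op(\bar S),\qquad\sum_iB_{i,k}(\hat\theta)^2=\op(\bar S^2).
\]

We next bound the signal. Minkowski's inequality gives
\[
\frac{|S(\hat\theta)^{1/k}-S(\theta^\circ)^{1/k}|}{S(\theta^\circ)^{1/k}}\le\frac{CTn^{1/k}|\hat\theta-\theta^\circ|}{n^{1/(2k)}\sqrt{kT}}=\Op(n^{-1/4}).
\]
Thus $S(\hat\theta)\ge(1-\eps)^kS(\theta^\circ)$ with probability tending to one. Lemma~\ref{lem:moments}(ii) then gives $\bar B(\hat\theta)\ge\bar S-n(C_\eps k)^k$. By \eqref{eq:rate}, $n(C_\eps k)^k=o(\sigma_*)$. Therefore $\sum_iB_{i,k}(\hat\theta)\ge\bar S\{1-\op(1)\}$, and $\calW_k\pto\infty$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem~\ref{thm:power}(ii)}}]
Replacing $a$ by $\max(a,n^{-1/(4k)})$ shrinks $\calA(a)$ and preserves the hypotheses. We may therefore assume $a^k\ge n^{-1/4}$. Let $\tau_i^0=(\theta_0,\alpha_i)$ be the null configuration and $I_i^0$ its efficient informations. Put
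\[
\mathbf e_i=\Bigl(1,-\frac{\lambda_{i\theta\alpha}}{\lambda_{i\alpha\alpha}}(\tau_i^0)\Bigr),\qquad z_i=\sqrt{\frac k{TI_i^0}},\qquad w_i=(I_i^0)^{k/2},\qquad q_i=2\Bigl(\frac ae\Bigr)^{k/2}\frac{w_i}{|w|},
\]
where $|w|^2=\sum_iw_i^2$. Draw independent Bernoulli variables $\xi_i$ with means $q_i$, and set $\tau_i=\tau_i^0+\xi_iz_i\mathbf e_i$. These points lie in $\calK$ for large $T$.

We first show that the resulting mixture is indistinguishable from the null. By Lemma~\ref{lem:zeros}(i) and the Borel--Carath\'eodory inequality, the function
\[
z\mapsto\log\E_0\exp\bigl[2T\{\ell_i(\tau_i^0+z\mathbf e_i)-\ell_i(\tau_i^0)\}\bigr]
\]
is holomorphic and $O(T)$ on a fixed disc. It vanishes at zero together with its first derivative, and its second derivative there is $4TI_i^0-2TI_i^0$. At $z_i$ it therefore equals $k\{1+o(1)\}$, uniformly in $i$. The likelihood ratio of the mixture to the null thus has second moment at most
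\[
\prod_i\bigl(1+q_i^2e^{k\{1+o(1)\}}\bigr)\le\exp\bigl\{4(ae^{o(1)})^k\bigr\}\le\exp(4a^{k/2})\to1 .
\]
So the total variation distance between the two laws tends to zero.

It remains to show that the random configuration lies in $\calA(a)$ with probability tending to one. The sum $X=\sum_i\xi_iw_i$ has mean $2(a/e)^{k/2}|w|$, and
\[
\frac{\operatorname{var}X}{(\E X)^2}\le\frac{\max_iw_i}{\E X}\le C^kn^{-3/8}\to0 .
\]
Also $\E\sum_i\xi_i\le\sqrt n$. With probability tending to one, therefore, $X\ge(a/e)^{k/2}|w|$ and at least $n/2$ individuals are unperturbed. We work on this event. By Lemma~\ref{lem:chain}(i), $I_i=I_i^0\{1+o(1)\}$ uniformly in $i$.

Fix $\eps>0$ and consider the ratio that defines $d_k$. If $|\theta-\theta_0|\ge\eps\sqrt{k/T}$, the unperturbed individuals make it at least $c\eps\sqrt{k/T}$, which eventually exceeds $d_k^*$. Otherwise the perturbed individuals make it at least
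\[
\{1-C\eps-o(1)\}\sqrt{k/T}\,\Bigl(\frac{X}{\sqrt n\,|w|}\Bigr)^{1/k}\ge\{1-C\eps-o(1)\}\sqrt a\,d_k^* .
\]
As $\eps$ is arbitrary and $\limsup a<1$, we obtain $d_k\ge\{1-o(1)\}\sqrt a\,d_k^*\ge ad_k^*$. Finally, $\Delta\le C\sqrt{k/T}\to0$, while $n^{3/(4k)}d_k\ge cn^{1/(8k)}\sqrt{k/T}$ and $n^{1/(8k)}\to\infty$. Both restrictions on $\Delta$ therefore hold, which completes the proof.
\end{proof}

\section{Examples}\label{app:examples}

\subsection{Logit}
Let $\Pr(Y_{it}=1)=F(\theta X_t+\alpha_i)$, where $F$ is the logistic distribution function, $X_t=(-1)^t$, $T$ is even and every $\alpha_i$ is zero. Assumptions~\ref{ass:sampling}--\ref{ass:id} hold. By symmetry $\alpha^\delta=0$, so $j_0=I=F'(\theta_0)$ and $j_1=j_{01}=F'(\theta_0+\delta)$. Hence
\[
M(\delta)=\frac{\cosh\{(\theta_0+\delta)/2\}}{\cosh(\theta_0/2)},\qquad s(\delta)=F(\theta_0+\delta)-F(\theta_0),\qquad b=\sinh\theta_0 .
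\]
With $x=\delta/2$, $\zeta=\tanh(\theta_0/2)$ and $w=\zeta\tanh x$, the generating function of the $\kappa_k$ is
\[
M(\delta)e^{-bs(\delta)}=(\cosh x)(1+w)e^{-w/(1+w)}=(\cosh x)\bigl\{1+\tfrac12w^2-\tfrac23w^3+O(w^4)\bigr\}.
\]
Thus $2^k\kappa_k$ is a polynomial in $\zeta$. For even $k$ its constant term is one. For odd $k\ge3$, the identity $\cosh x\tanh^3x=\sinh x+(\operatorname{sech}x)'$ shows that its cubic coefficient is $-\frac23(1+E_{k+1})$. Here $E_{k+1}$ is an Euler number and $|E_{k+1}|\ge5$, so the coefficient is nonzero. For all $\theta_0$ outside a countable set, therefore, $\kappa_k\ne0$ for every $k\ge2$.

\subsection{Neyman--Scott}
The model $Y_{it}\sim\mathrm N(\alpha_i,\theta)$ has an unbounded log-density and so violates Assumption~\ref{ass:analytic}, but it provides a check on the formulas. Its profile likelihood is proportional to $\theta^{-1/2}$ times the likelihood of the within sum of squares. Hence $\E R_i(\theta_0,\delta)=(1+\delta/\theta_0)^{-1/2}$ exactly, and this equals $M(\delta)$. Here $s(\delta)=\delta/(2\theta_0^2)$ and $b=-\theta_0$, so \eqref{eq:kappa} becomes
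\[
\kappa_k=\frac{\E(1-\chi_1^2)^k}{(2\theta_0)^k},\qquad V_k=\frac{k!}{(2\theta_0^2)^k}.
\]
For $k=2$ the noncentrality is $\rho\kappa_2^2/V_2=\rho/2$, the value that Schumann (2026) obtains by direct calculation.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barndorff-Nielsen, O. (1983), `On a formula for the distribution of the maximum likelihood estimator', \emph{Biometrika} 70, 343--365.

Bei, X., Chesher, A. and Rosen, A. M. (2026), `Specification tests for binary response panel models', arXiv:2612.12378.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026), `Approximate operator inversion for average effects in nonlinear panel models', arXiv:2605.05037.

Bolthausen, E. (1986), `Laplace approximations for sums of independent random vectors', \emph{Probability Theory and Related Fields} 72, 305--318.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024), `A Neyman-orthogonalization approach to the incidental parameter problem', arXiv:2412.10304.

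Chesher, A. (1984), `Testing for neglected heterogeneity', \emph{Econometrica} 52, 865--872.

Chesher, A., Dhaene, G., Gouri\'eroux, C. and Scaillet, O. (1999), `Bartlett identities tests', Working Paper 1999/19, Universit\'e catholique de Louvain.

Dhaene, G. and Jochmans, K. (2015), `Split-panel jackknife estimation of fixed-effect models', \emph{Review of Economic Studies} 82, 991--1030.

DiCiccio, T. J., Martin, M. A., Stern, S. E. and Young, G. A. (1996), `Information bias and adjusted profile likelihoods', \emph{Journal of the Royal Statistical Society B} 58, 189--203.

Dobrushin, R. L. (1956), `Central limit theorem for nonstationary Markov chains I', \emph{Theory of Probability and Its Applications} 1, 65--80.

Dobrushin, R. L. and Shlosman, S. B. (1987), `Completely analytical interactions: constructive description', \emph{Journal of Statistical Physics} 46, 983--1014.

Hahn, J. and Newey, W. (2004), `Jackknife and analytical bias reduction for nonlinear panel models', \emph{Econometrica} 72, 1295--1319.

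Hall, P. and Heyde, C. C. (1980), \emph{Martingale Limit Theory and Its Application}, Academic Press.

Ingster, Y. I. and Suslina, I. A. (2003), \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), `On estimation of the $L_r$ norm of a regression function', \emph{Probability Theory and Related Fields} 113, 221--253.

McCullagh, P. and Tibshirani, R. (1990), `A simple method for the adjustment of profile likelihoods', \emph{Journal of the Royal Statistical Society B} 52, 325--344.

Mujica, J. (1986), \emph{Complex Analysis in Banach Spaces}, North-Holland.

Neyman, J. and Scott, E. L. (1948), `Consistent estimates based on partially consistent observations', \emph{Econometrica} 16, 1--32.

Pesaran, M. H. and Yamagata, T. (2008), `Testing slope homogeneity in large panels', \emph{Journal of Econometrics} 142, 50--93.

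Raiola, A. and Salish, N. (2025), `Detection boundaries for panel slope homogeneity tests under small-group heterogeneity', arXiv:2510.22841.

Sartori, N. (2003), `Modified profile likelihoods in models with stratum nuisance parameters', \emph{Biometrika} 90, 533--549.

Schumann, M. (2026), `The panel information matrix test', arXiv:2610.12350.

Schumann, M., Severini, T. A. and Tripathi, G. (2023), `The role of score and information bias in panel data likelihoods', \emph{Journal of Econometrics} 235, 1215--1238.

Severini, T. A. (1998), `An approximation to the modified profile likelihood function', \emph{Biometrika} 85, 403--411.

Severini, T. A. (2007), `Integrated likelihood functions for non-Bayesian inference', \emph{Biometrika} 94, 529--542.

White, H. (1982), `Maximum likelihood estimation of misspecified models', \emph{Econometrica} 50, 1--25.

\endgroup
\end{document}
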